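# On exact ranking without testing transitivity in online preference learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Fast ranking algorithms for dueling bandits assume transitive preferences, but checking this assumption on $m$ arms takes order $m^2$ duels. We show that a trustworthy ranking requires neither the assumption nor the check. For every preference relation without ties, our algorithm returns with high probability a Slater ranking, that is, one that contradicts exactly the minimum number of pairwise preferences. Its cost is governed by $m$ plus the Kendall radius of the set of near-optimal rankings. In particular, if the unknown minimum is $k$ and all gaps are at least $h$, then $\tilde\Theta((m+k)h^{-2})$ duels are sufficient and, in the worst case, necessary. On transitive relations with arbitrary gaps, testing pays for almost all pairs, whereas our algorithm pays only for the most expensive matching. Up to logarithmic factors, this is optimal on every moderately or strongly transitive instance. The main tool is a localization theorem for optimal rankings of tournaments. It also yields an optimal ordering for minimum feedback arc set in tournaments in time $O(m\ln^2m)+2^{O(\sqrt k)}$, which for small $k$ is sublinear in the input size.

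**Keywords** Dueling bandits · Stochastic transitivity · Slater ranking · Feedback arc set · Sample complexity

## 1 Introduction

In the dueling bandits problem, a learner repeatedly selects two of $m$ arms and observes the random winner of their duel. If preferences are transitive, the arms can be ranked by sorting, which inspects $O(m\ln m)$ pairs. If they are not, sorting still produces a ranking, but this ranking may be an accident of the order of the comparisons.

Haddenhorst et al. (2021a) proposed to guard against this danger by testing weak stochastic transitivity (WST). They proved that any such test must spend duels on essentially every pair. Validating the assumption therefore costs as much as learning the direction of every preference, and the advantage of sorting is lost. This leaves open the question that motivates the test: can a learner have both the speed of sorting and an unconditional guarantee on its output?

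We answer this question affirmatively. We ask for a *Slater ranking*, which minimizes the number $k$ of contradicted preferences. Under WST this is the true ranking, and otherwise it is the classical substitute for it. We require exact optimality on every input and prove the following.

- **Arbitrary relations.** The number of pairs to be inspected is essentially $m+R_\mu$, where $R_\mu$ measures how far a near-optimal ranking can be from an optimal one (Theorem 4.3). No uniqueness of the optimum is needed, and the algorithm is given no parameter of the instance.
- **Few or scattered violations.** With gaps at least $h$, the worst-case cost is $\tilde\Theta((m+k)h^{-2})$. The cost remains near-linear if preferences are reversed at random at any fixed rate below $1/2$ and an adversary then reverses $O(m)$ more (Corollaries 4.5 and 5.3).
- **Transitive relations.** Give each pair the price of its inverse squared gap. Testing costs the total price of all non-adjacent pairs, while ranking with an unconditional guarantee costs at most the price of the heaviest matching, up to logarithmic factors. Under moderate, relaxed or strong transitivity, even an algorithm tailored to the instance must pay this much (Theorems 5.1 and 6.2).

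Thus an optimal ranking can be far cheaper to find than its number of errors. Deciding whether $k=0$ is precisely the WST testing problem.

Sections 2 and 3 cover related work and background. Section 4 states the problem and the main result, and Sect. 5 gives lower bounds. Section 6 presents a simple algorithm that is fast under WST, and Sect. 7 develops the general one. Detailed proofs are in the appendices.

## 2 Related work

Exact ranking under a promise of transitivity was studied by Feige et al. (1994) for a known gap, and by Ren et al. (2019) and Lou et al. (2022) for unknown gaps. Their guarantees do not cover inputs that break the promise. Recent batch tests concerning transitivity include those of Toyoda (2026) and Chatterjee and Bhattacharya (2026). Targets that need no transitivity include Condorcet winners (Haddenhorst et al. 2021b; Saad et al. 2026), Borda rankings (Heckel et al. 2019) and approximate Kemeny rankings (George and Dimitrakakis 2023).

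Finding a Slater ranking (Slater 1961) is the minimum feedback arc set problem in tournaments, which is NP-hard (Alon 2006). Feige (2009) and Karpinski and Schudy (2010) solve it in time $2^{O(\sqrt k)}m^{O(1)}$ by confining each vertex to a range of positions. Their algorithms read the entire tournament.

Two lines of work are closest to ours. Ailon (2012) and Ailon et al. (2014) obtain a $(1+\varepsilon)$-approximation on arbitrary tournaments, the latter with $\tilde O(m\varepsilon^{-3})$ queries. Exactness requires $\varepsilon<1/k$, which gives $\tilde O(mk^3)$ in place of our $\tilde O(m+k)$. We use their estimator and their iteration as a first stage. That stage already suffices when $R_\mu=0$, but it cannot resolve ties and near-ties.

Braverman and Mossel (2008) find an exact optimum with $O(m\ln m)$ queries when the tournament is an independent random perturbation of a linear order. Their guarantee depends on this model. From their analysis we take the idea that one large displacement forces many inversions, and the use of a Vitali covering. Our localization theorem is deterministic and has hypotheses that can be checked from a sample.

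Sampling pairs at a rate inverse to their distance is also familiar from monotonicity testing (Ailon et al. 2007). The iteration over nested windows in Appendix C is modeled on the hole-filling technique of Widman (1971).

## 3 Theoretical background

### 3.1 Dueling bandits

There are $m\ge3$ arms, indexed by $[m]$. Arm $u$ wins a duel against $v$ with probability $q_{uv}=1-q_{vu}$, independently of all other duels. We consider the set $\mathcal Q_m^0$ of relations $\mathbf Q=(q_{uv})$ in which every pair $e=\{u,v\}$ has a positive *gap* $\Delta_e=|q_{uv}-1/2|$. The number of duels used by an algorithm is denoted by $T$.

The *weight* of a pair is $w_e=\Delta_e^{-2}$. Let $M=M(\mathbf Q)$ be the largest total weight of a matching, that is, of a family of disjoint pairs. Let $W_n$ be the largest total weight of at most $n$ pairs. If all gaps are at least $h$, then $M\le mh^{-2}$ and $W_n\le nh^{-2}$.

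We put $\lambda=\ln(m/\delta)+\ln\ln\max_ew_e$, where $\delta\in(0,1/2)$ is the permitted error probability. The notation $\tilde O$ hides a factor $\lambda$ and a polynomial in $\ln(m/\delta)$.

The *tournament* of $\mathbf Q$ is the matrix $a_{uv}=\operatorname{sign}(q_{uv}-1/2)$, with $a_{vv}=0$. A *query algorithm* reads entries of this matrix without noise, each pair at most once, and always halts. The following standard simulation lets us work with such algorithms (Appendix A).

**Lemma 3.1** *A query algorithm with error probability at most $\delta/2$ can be simulated by duels with error probability at most $\delta$. If the pairs it reads on the tournament of $\mathbf Q$ have expected total weight $W$, then $\mathbb E_{\mathbf Q}[T]=O(\lambda(W+M))$.*

### 3.2 Stochastic transitivity

A relation in $\mathcal Q^0_m$ satisfies WST if its tournament is acyclic. The stronger notions impose a further condition whenever $u$ beats $z$ and $z$ beats $v$ in the tournament:

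- *moderate* transitivity (MST): $\Delta_{uv}\ge\min\{\Delta_{uz},\Delta_{zv}\}$;
- *$\nu$-relaxed* transitivity ($\nu$-RST): $\Delta_{uv}\ge\nu\max\{\Delta_{uz},\Delta_{zv}\}$, where $0<\nu<1$;
- *strong* transitivity (SST): $\Delta_{uv}\ge\max\{\Delta_{uz},\Delta_{zv}\}$.

### 3.3 Rankings under violations of WST

A *ranking* is a bijection $\sigma:[m]\to[m]$ that assigns positions to arms. An *upset* of $\sigma$ is a pair with $\sigma(u)<\sigma(v)$ and $a_{uv}=-1$. Let $c(\sigma)$ be the number of upsets and $k=\min_\sigma c(\sigma)$. The minimizers are the *Slater rankings*.

For rankings $\pi$ and $\sigma$, the set of *inversions* is
$$I_\pi(\sigma)=\{(u,v):\pi(u)<\pi(v),\ \sigma(u)>\sigma(v)\}.$$
Its size is the Kendall distance $d(\pi,\sigma)$, and
$$G_\pi(\sigma):=c(\sigma)-c(\pi)=\sum_{(u,v)\in I_\pi(\sigma)}a_{uv}.$$
We use the inequality $\sum_v|\sigma(v)-\pi(v)|\le2d(\pi,\sigma)$ of Diaconis and Graham (1977).

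The *length* of $e=\{u,v\}$ is $\ell_\pi(e)=|\pi(u)-\pi(v)|$. The pairs of any given length split into two matchings, and the set of all pairs splits into $m$ matchings. Hence
$$\sum_e\frac{w_e}{\ell_\pi(e)}\le2(1+\ln m)M,\qquad\sum_ew_e\le mM.\tag{1}$$

## 4 Sound online ranking

**Definition 4.1** An algorithm is **$\delta$-sound** if, on every $\mathbf Q\in\mathcal Q_m^0$, it terminates almost surely and returns a Slater ranking with probability at least $1-\delta$.

An optimal ranking says little if a very different ranking is almost as good. The next quantity measures this ambiguity.

**Definition 4.2** For $\mu\in[0,1/2]$, the **ambiguity radius** of $\mathbf Q$ is
$$R_\mu=\max\{d(\sigma,\sigma^*):\ c(\sigma^*)=k,\ \ c(\sigma)-k\le\mu\,d(\sigma,\sigma^*)\}.$$

It is nondecreasing in $\mu$, and $R_0$ is the diameter of the set of Slater rankings. Our main result shows that small ambiguity is enough for fast exact ranking.

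**Theorem 4.3** *There is a $\delta$-sound algorithm, given only $m$ and $\delta$, such that for every $\mathbf Q\in\mathcal Q_m^0$,*
$$\mathbb E_{\mathbf Q}[T]=\tilde O\Big(\inf_{0<\mu\le1/2}\big\{\mu^{-3}M+\mu^{-7}W_{R_\mu}\big\}\Big).$$
*Without noise, a Slater ranking of any tournament can be found with probability at least $1-\delta$ from $\tilde O(\inf_\mu\{\mu^{-3}m+\mu^{-7}R_\mu\})$ queries in expectation.*

The algorithm is constructed in Sect. 7. The radius can be small even if the tournament is far from transitive, as part (b) below shows (Appendix A).

**Proposition 4.4**

*(a) Every tournament satisfies $R_{1/2}\le4k$.*

*(b) Let $\zeta\in(0,1]$. Reverse the arcs of an acyclic tournament independently, each with probability at most $(1-\zeta)/2$, and let an adversary then reverse any $n$ arcs. With probability at least $1-1/m$, we have $R_{\zeta/4}\le8\zeta^{-2}m\ln m+16\zeta^{-1}n$.*

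**Corollary 4.5** *The algorithm of Theorem 4.3 uses $\tilde O(M+W_k)$ duels in expectation. If all gaps are at least $h$, this is $\tilde O((m+k)h^{-2})$. With such gaps and fixed $\zeta$, it uses $\tilde O((m+n)h^{-2})$ duels on every tournament that satisfies the bound in Proposition 4.4(b).*

## 5 Lower bounds for sound ranking

Both theorems in this section hold instance by instance. They therefore also apply to sound algorithms designed with a particular $\mathbf Q$ in mind. The proofs use a change of measure and are given in Appendix B.

**Theorem 5.1** *Let $\delta\le1/4$. If $\mathbf Q\in\mathcal Q_m^0$ satisfies MST, and in particular if it satisfies SST, every $\delta$-sound algorithm has*
$$\mathbb E_{\mathbf Q}[T]\ge\frac{M}{24}\ln\frac1{2.4\delta}.$$
*Under $\nu$-RST, the same holds with $\nu^2M$ in place of $M$.*

**Theorem 5.2** *Let $\delta<1/(2m)$, and let $\mathbf Q\in\mathcal Q_m^0$ have all gaps at most $h$. With $n_*=\max\{m-1,R_0/4\}$, every $\delta$-sound algorithm has*
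$$\mathbb E_{\mathbf Q}[T]\ge\frac{n_*}{15h^2}\ln\frac1{2m\delta}.$$
*A query algorithm with error probability at most $\delta$ on every tournament reads at least $n_*/2$ pairs in expectation.*

**Corollary 5.3** *Let $\delta\le1/(6m)$, $h\in(0,1/2]$ and $0\le k_0\le m^2$. Over relations with $k\le k_0$ and all gaps at least $h$, the best worst-case expected sample complexity of a $\delta$-sound algorithm is $(m+k_0)h^{-2}$, up to the factors hidden by $\tilde O$.*

## 6 A first sound algorithm

A test of WST must find a single upset anywhere. A ranking algorithm need not, because an upset between distant arms can do little harm.

**Lemma 6.1** *If the upsets $e$ of $\pi$ satisfy $\sum_e1/\ell_\pi(e)<1/2$, then $\pi$ is the unique Slater ranking.*

*Proof* Let $\sigma\ne\pi$ and $d=d(\pi,\sigma)$. If $\sigma$ inverts $e$, every arm between the endpoints of $e$ is inverted with one of them. Hence $d\ge\ell_\pi(e)$. So $I_\pi(\sigma)$ contains at most $\sum_ed/\ell_\pi(e)<d/2$ upsets of $\pi$, and $G_\pi(\sigma)>0$. ∎

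**Algorithm 1**

1. Compute a ranking $\pi$ by randomized quicksort.
2. Read each pair $e$ independently with probability $\min\{1,2\ln(2/\delta)/\ell_\pi(e)\}$.
3. If none of these pairs is an upset, return $\pi$. Otherwise, read all pairs and return a Slater ranking.

**Theorem 6.2** *Simulated by duels, Algorithm 1 is $\delta$-sound. Under WST, it has $\mathbb E_{\mathbf Q}[T]=O(\lambda M\ln m\ln(1/\delta))$.*

*Proof* If $\pi$ is not optimal, Lemma 6.1 shows that step 2 misses all upsets with probability at most $\exp(-\ln(2/\delta))=\delta/2$. On an acyclic tournament, $\pi$ is the true ranking and quicksort reads $e$ with probability $2/(\ell_\pi(e)+1)$. Now apply (1) and Lemma 3.1. ∎

For comparison, testing WST at the same instance takes $\Omega(\ln(1/\delta)\sum_ew_e)$ duels, with the sum over all non-adjacent pairs (Haddenhorst et al. 2021a, Theorem 6.1). The algorithm of Ren et al. (2019), which is promised WST, uses $\tilde O(\sum_u\max_vw_{uv})$ duels. This sum is at least $2M$. So, up to logarithmic factors, their bound can be attained without the promise.

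## 7 Enhanced sound ranking

Algorithm 1 reads everything after seeing one upset. We now show how to find a small set of pairs outside of which all Slater rankings agree with a given ranking.

### 7.1 Graph-theoretical considerations

Fix a ranking $\pi$ and name the arms by their positions in it. We abbreviate $G_\pi$, $I_\pi$ and $d(\pi,\cdot)$ by $G$, $I$ and $d$. A *scale* is a number $s\in\{1,2,4,\dots\}$ with $s<2m$.

Fix $\varepsilon\in(0,1/10]$ and put $\theta=\varepsilon^3/1000$. Let $J$ be the least positive integer with
$$(8J+14)(1+\varepsilon)^{-J}\le\theta/\varepsilon,$$
and let $K=2J+4=O(\varepsilon^{-1}\ln(1/\varepsilon))$. The *window* of an arm $v$ at scale $s$ is $[v-Ks,v+Ks]$.

**Definition 7.1** Let $F$ be a real function on rankings and $\kappa>0$. We call $(v,s)$ **$\kappa$-regular for $F$** if both of the following hold.

- (R1) $F(\tau)\ge\kappa d(\tau)$ whenever $\tau$ arises from $\pi$ by removing $v$ and reinserting it $t$ places away, with $s/2<t\le s$.
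- (R2) $F(\tau)\ge\kappa d(\tau)-\theta s^2$ whenever $\tau$ fixes all arms outside the window of $(v,s)$.

These conditions concern only local modifications of $\pi$. The slack in (R2) allows for ties at finer scales.

Irregular arms may travel far and push other arms aside. To account for this, suppose that each arm $v$ has a radius $r_v$, which is a scale or $0$. Define
$$X(v,s)=\{u:\ r_u>s,\ |u-v|\le(K+2)(r_u-s)\},$$
and call $v$ *$s$-crowded* if $|X(v,s)|>\theta s$. Finally, put
$$b_v=\max\big(\{r_v\}\cup\{s:v\text{ is }s\text{-crowded}\}\big),\qquad U=\{(u,v):0<v-u<b_u+b_v\}.\tag{2}$$

**Theorem 7.2 (Localization)** *Suppose that $(v,s)$ is $\varepsilon$-regular for $G$ for every arm $v$ and every scale $s>r_v$. Then every Slater ranking $\sigma$ satisfies $|\sigma(v)-v|\le b_v$ for all $v$. Moreover,*
$$I(\sigma)\subseteq U\qquad\text{and}\qquad|U|\le\frac{16K}{\theta}\sum_vr_v.$$

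To prove this, we compare an optimum with a locally sorted version of itself. By (R2), a high density of inversions near $v$ would have to grow exponentially through nested windows, which is impossible. If the density is low, (R1) prevents $v$ from moving far.

The next result bounds the radii. Its proof combines many local irregularities into one ranking that is both distant and cheap. Both proofs are in Appendix C.

**Proposition 7.3** *Suppose that $G(\tau)\ge4\varepsilon d(\tau)-D$ for all $\tau$. Suppose also that $(v,r_v)$ is not $3\varepsilon$-regular for $G$ whenever $r_v>0$. Then $\sum_vr_v\le6KD/\theta$.*

### 7.2 Exploiting localization

Regularity can be checked from a sample. For $\gamma\in(0,1)$, let $L=(80/\varepsilon)^3\ln(8m^4/\gamma)$. Select and read each pair independently with probability $p_e=\min\{1,L/\ell_\pi(e)\}$. Set $Y_e=1/p_e$ if $e$ is selected and $Y_e=0$ otherwise. The *sketch at $\pi$* is
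$$\hat G_\pi(\sigma)=\sum_{e\in I_\pi(\sigma)}Y_ea_e.$$

The following lemma is essentially due to Ailon et al. (2014). Appendix D proves the version we need.

**Lemma 7.4** *With probability at least $1-\gamma$, all rankings $\sigma$ satisfy $|\hat G_\pi(\sigma)-G_\pi(\sigma)|\le\varepsilon d(\pi,\sigma)$.*

**Algorithm 2** (parameters $\varepsilon$ and $\delta$)

Let $n=\lceil2\log_2m\rceil+1$ and $\gamma=\delta/(2m(n+1))$. Let $\pi_0$ be any ranking.

1. For $t=0,\dots,n-1$, draw a sketch at $\pi_t$ and let $\pi_{t+1}$ minimize it.
2. Put $\pi=\pi_n$ and draw a new sketch $\hat G$ at $\pi$.
3. For each $v$, let $r_v$ be the largest scale $s$ at which $(v,s)$ is not $2\varepsilon$-regular for $\hat G$, or $0$ if there is none.
4. Read all pairs in the set $U$ defined by (2).
5. Return a ranking that minimizes $G(\sigma)$ subject to $I(\sigma)\subseteq U$.

**Theorem 7.5** *On every tournament, Algorithm 2 returns a Slater ranking with probability at least $1-\delta/2$. The pairs it reads have expected total weight*
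$$O\big(\varepsilon^{-3}M\ln^2m\,\ln(m/\delta)+\varepsilon^{-7}\ln^2(1/\varepsilon)\,W_{R_{5\varepsilon}}\big).$$

Theorem 4.3 follows by running $O(\ln m)$ copies with different values of $\varepsilon$ side by side. Every copy is sound, so the first answer can be accepted (Appendix D).

**Remark 7.6** The analysis of Algorithm 2 uses only that the matrix $(a_{uv})$ is skew-symmetric with entries in $[-1,1]$. The query bound in Theorem 4.3 therefore also holds for Kemeny rankings of weighted tournaments whose entries can be read exactly. Here $a_{uv}=2q_{uv}-1$ and $c(\sigma)=\sum_{\sigma(u)<\sigma(v)}q_{vu}$.

### 7.3 Running time

Algorithm 2 uses exhaustive search. When $k$ is small, we can instead start from quicksort and establish regularity by counting upsets (Appendix D).

**Theorem 7.7** *Given constant-time access to the arcs of a tournament, a randomized algorithm that does not know $k$ returns a Slater ranking with probability at least $1-1/(20m)$. With probability at least $3/4$, it reads $O(m\ln^2m+k)$ arcs and takes time $O(m\ln^2m)+2^{O(\sqrt k)}$.*

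## 8 Conclusion

A learner can benefit from transitivity without assuming or testing it. An exactly optimal ranking is available at nearly the cost of sorting whenever near-optimal rankings are close to it. Up to logarithmic factors, our bounds are tight in terms of $m$, $k$ and $h$, and on every instance satisfying MST, SST or $\nu$-RST with fixed $\nu$.

We do not claim optimality on every instance. The general lower bound involves $R_0$, the upper bound involves $R_\mu$, and the powers of $\mu$ have not been optimized. Narrowing this gap and evaluating the algorithms empirically are left for future work.

## Appendix A: Proofs for Sections 3 and 4

**Proof of Lemma 3.1** We use a standard doubling test (cf. Karnin et al. 2013) with $\gamma=\delta/m^3$. After $2^j$ duels of $e$, for $j=1,2,\dots$, stop if the empirical winning frequency differs from $1/2$ by more than $(\ln(4j^2/\gamma)/2^{j+1})^{1/2}$, and report the sign of the difference.

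By Hoeffding's inequality, the test errs with probability at most $\gamma$. Once the threshold is below $\Delta_e/2$, it continues past stage $j$ with probability at most $\exp(-2^{j-1}\Delta_e^2)$. Its expected duration is therefore $O(\lambda w_e)$.

Generate the tests of all pairs independently in advance. All are correct with probability at least $1-\delta/(2m)$, and then the simulation coincides with the noise-free run. So the probability of reading any given pair increases by at most $1/m$. Whether $e$ is read is independent of the duels of $e$. The expected number of duels is thus $O(\lambda(W+m^{-1}\sum_ew_e))$, and (1) completes the proof. ∎

**Proof of Proposition 4.4** (a) A pair on which $\sigma$ and $\sigma^*$ disagree is an upset of one of them. Hence $c(\sigma)-k\ge d(\sigma,\sigma^*)-2k$. If the left side is at most $d(\sigma,\sigma^*)/2$, then $d(\sigma,\sigma^*)\le4k$.

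(b) Let $\pi$ be the original order, $\sigma\ne\pi$ and $d=d(\pi,\sigma)$. Before the adversary acts, $G_\pi(\sigma)$ is a sum of $d$ independent signs, each of mean at least $\zeta$. For $y>0$, Hoeffding's inequality gives
$$\mathbb P\big(G_\pi(\sigma)<\zeta d/2-y\big)\le\exp\Big(-\frac{(\zeta d/2+y)^2}{2d}\Big)\le\exp(-\zeta y).$$
Take $y=\zeta^{-1}m\ln m$ and a union bound over the $m!\le m^{m-1}$ rankings. Put $\mu=\zeta/4$ and $D=y+2n$. With probability at least $1-1/m$, the final tournament satisfies $G_\pi(\sigma)\ge2\mu d(\pi,\sigma)-D$ for all $\sigma$.

A Slater ranking $\sigma^*$ has $G_\pi(\sigma^*)\le0$, so $2\mu d(\pi,\sigma^*)\le D$. Consequently,
$$c(\sigma)-k\ge G_\pi(\sigma)\ge2\mu d(\sigma,\sigma^*)-2D,$$
which gives $R_\mu\le2D/\mu$. ∎

Corollary 4.5 follows by taking $\mu=1/2$ or $\mu=\zeta/4$ and using $W_{4k}\le4W_k$.

## Appendix B: Proofs of the lower bounds

Let $N_e$ be the number of duels of $e$, and let $\mathrm{kl}$ denote the Bernoulli relative entropy. For any event $\mathcal E$ determined by the run of an almost surely terminating algorithm,
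$$\sum_e\mathbb E_{\mathbf Q}[N_e]\,\mathrm{kl}(q_e,q'_e)\ge\mathrm{kl}\big(\mathbb P_{\mathbf Q}(\mathcal E),\mathbb P_{\mathbf Q'}(\mathcal E)\big).\tag{3}$$
Moreover, $\mathrm{kl}(1-\delta,\delta)\ge\ln(1/(2.4\delta))$. For both facts, see Kaufmann et al. (2016).

To *reverse* $e$ means to replace its winning probability $1/2+\Delta_e$ by $1/2-\Delta_e/2$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the corresponding divergence is at most $12\Delta_e^2$.

**Proof of Theorem 5.1** Name the arms by the true ranking, and put $\nu=1$ in the case of MST. Fix $u<v$ and call $e$ *light* if $\Delta_e\le\Delta_{uv}/\nu$. The pair $\{u,v\}$ is light, and for each $u<z<v$, so is at least one of $\{u,z\}$ and $\{z,v\}$. Light pairs therefore form a strict majority in one of the families
$$\{\{u,z\}:u<z\le v\},\qquad\{\{z,v\}:u\le z<v\}.$$
Reverse the light pairs of that family to obtain $\mathbf Q'$. The true ranking of $\mathbf Q$ is not optimal for $\mathbf Q'$, because it is improved by moving $u$ just behind $v$, or $v$ just ahead of $u$.

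Apply (3) to the event that this ranking is returned. With $T_u$ the number of duels involving $u$, we get
$$\mathbb E_{\mathbf Q}[T_u+T_v]\ge\frac{\nu^2w_{uv}}{12}\ln\frac1{2.4\delta}.$$
Sum over a heaviest matching and use $\sum_uT_u=2T$. ∎

**Proof of Theorem 5.2** Call $e$ *critical* for a Slater ranking $\sigma$ if reversing $e$ destroys the optimality of $\sigma$. The $m-1$ adjacent pairs of $\sigma$ are critical.

There is also a Slater ranking $\sigma'$ with $d(\sigma,\sigma')\ge R_0/2$. Exactly half of the pairs on which the two disagree are upsets of $\sigma'$, and each of these is critical for $\sigma$. So every Slater ranking has at least $n_*$ critical pairs.

Let $\mathcal E_e$ be the event that the output is a Slater ranking of $\mathbf Q$ for which $e$ is critical. Put $P_e=\mathbb P_{\mathbf Q}(\mathcal E_e)$. Then $P:=\sum_eP_e\ge(1-\delta)n_*\ge5n_*/6$. After $e$ is reversed, $\mathcal E_e$ has probability at most $\delta$. By (3), the inequality $\mathrm{kl}(p,q)\ge p\ln(p/q)-p$ and convexity,
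$$12h^2\,\mathbb E_{\mathbf Q}[T]\ge\sum_eP_e\Big(\ln\frac{P_e}\delta-1\Big)\ge P\Big(\ln\frac{P}{\binom m2\delta}-1\Big)\ge P\ln\frac1{2m\delta}.$$
The last step uses $P/\binom m2\ge5/(3m)$. This proves the first claim.

Without noise, the runs on the two tournaments coincide until $e$ is read. So $e$ is read with probability at least $P_e-\delta$. Summing gives $P-\binom m2\delta\ge n_*/2$. ∎

**Proof of Corollary 5.3** The upper bound is Corollary 4.5. For the lower bound, take three internally acyclic blocks $A,B,C$, each of size $n=\min\{\lfloor\sqrt{k_0}\rfloor,\lfloor m/3\rfloor\}$. Let $A$ beat $B$, $B$ beat $C$, and $C$ beat $A$. Place the other arms below them in a linear order, and let all gaps equal $h$.

There are $n^3$ cyclic triangles, and each arc lies in at most $n$ of them. Hence $k\ge n^2$. The orders $ABC$ and $BCA$ both attain this value, so $R_0\ge2n^2$. Now apply Theorem 5.2. ∎

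## Appendix C: Proofs of the graph-theoretical results

We first treat a single scale.

**Lemma C.1** *Let $\sigma$ be a Slater ranking, and let $(v,s)$ be $\varepsilon$-regular for $G$. Call an arm $u$ long if $|\sigma(u)-u|>s$, and short otherwise. Let $f$ be the number of long arms $u$ for which the closed interval between $u$ and $\sigma(u)$ meets the window of $(v,s)$. If $f\le\theta s$, then $|\sigma(v)-v|\notin(s/2,s]$.*

*Proof* For $0\le j\le J$, put $\alpha_j=v-(2j+3)s$ and $\beta_j=v+(2j+3)s$. Let $S_j$ be the set of short arms $u$ with $\sigma(u)\in[\alpha_j,\beta_j]$. Let $E_j$ be the number of pairs in $I(\sigma)$ with both arms in $S_j$, and let $A_j$ be the sum of $a_e$ over these pairs.

If two short arms $u<u'$ are inverted, then
$$0<\sigma(u)-\sigma(u')<2s.\tag{4}$$

*Step 1: optimality gives $A_j\le2sf$.* Obtain $\sigma'$ from $\sigma$ by arranging $S_j$ in increasing order on the positions $\sigma(S_j)$. Exchanging two inverted short arms keeps both short. Hence $|\sigma'(u)-u|\le s$ for all $u\in S_j$.

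The rankings $\sigma$ and $\sigma'$ disagree on the $E_j$ inversions inside $S_j$. Any other disagreement involves some $u\in S_j$ and $z\notin S_j$ with $\sigma(z)$ strictly between $\sigma(u)$ and $\sigma'(u)$. Then $\sigma(z)\in[\alpha_j,\beta_j]$, so $z$ is long and is counted by $f$. Also $|u-\sigma(z)|<s$. There are at most $2sf$ such pairs, and therefore
$$0\le c(\sigma')-c(\sigma)\le-A_j+2sf.$$

*Step 2: there are few inversions near $v$.* For $j<J$, assign keys
$$x_u=\begin{cases}\sigma(u)&u\in S_j,\\ \min\{u,\alpha_j-1\}&u\text{ short and }\sigma(u)<\alpha_j,\\ \max\{u,\beta_j+1\}&u\text{ short and }\sigma(u)>\beta_j,\\ u&u\text{ long.}\end{cases}$$
Let $\tau$ sort the arms by key, breaking ties by name. Always $|x_u-u|\le s$. If $x_u\ne u$, then both $u$ and $x_u$ lie in the window. Thus $\tau$ fixes all arms outside the window. Its inversions are of three kinds.

1. Both arms lie in $S_j$. These are exactly the $E_j$ inversions of $\sigma$ inside $S_j$.
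2. Both arms are short, but not both lie in $S_j$. Keys are nondecreasing in $u$ within the second class and within the third, so the arms belong to different classes. The keys and $\sigma$ order the first three classes in the same way, so $\sigma$ also inverts the pair. The two $\sigma$-positions are separated by an end of $[\alpha_j,\beta_j]$, and (4) places both arms in $S_{j+1}$. There are at most $E_{j+1}-E_j$ such pairs.
3. One arm $z$ is long. Then the other arm $u$ is short, and $z$ lies strictly between $u$ and $x_u$. So $z$ is counted by $f$ and $|u-z|<s$. There are at most $2sf$ such pairs.

By (R2) and Step 1,
$$\varepsilon E_j-\theta s^2\le G(\tau)\le A_j+(E_{j+1}-E_j)+2sf\le E_{j+1}-E_j+4\theta s^2.$$
Rearranging gives
$$E_{j+1}-5\theta s^2/\varepsilon\ge(1+\varepsilon)\big(E_j-5\theta s^2/\varepsilon\big).$$
By (4), $E_J\le2s|S_J|\le(8J+14)s^2$. The choice of $J$ now yields
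$$E_0\le5\theta s^2/\varepsilon+(1+\varepsilon)^{-J}E_J\le6\theta s^2/\varepsilon=0.006\,\varepsilon^2s^2.\tag{5}$$

*Step 3: a move of $v$ forces many inversions.* Suppose that $\sigma(v)=v+t$ with $s/2<t\le s$. The opposite direction is symmetric. Put $B=\{v,\dots,v+t\}$ and $B'=\sigma^{-1}(B)$.

Condition (R1) gives $\sum_{u\in B}a_{vu}\ge\varepsilon t$. Moving $v$ back to position $v$ cannot improve $\sigma$, so $\sum_{u\in B'}a_{vu}\le0$. It follows that $|B\triangle B'|>\varepsilon s/2$.

Every arm $u\in B\triangle B'$ crosses one of the points $v-\frac12$ and $v+t+\frac12$ on its way from $u$ to $\sigma(u)$. Since $\sigma$ is a bijection, each point is crossed equally often in both directions. One of the two points is therefore crossed by more than $\varepsilon s/8$ arms in each direction.

At most $f$ of these arms are long, and the short ones lie in $S_0$. Two arms crossing in opposite directions are inverted. Hence
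$$E_0\ge(\varepsilon/8-\theta)^2s^2\ge0.01\,\varepsilon^2s^2,$$
which contradicts (5). ∎

**Proof of Theorem 7.2** Suppose that some arm violates $|\sigma(v)-v|\le b_v$. Choose such an arm $v$ with the largest displacement $t$, and let $s$ be the scale with $s/2<t\le s$. Since $s>b_v$, the pair $(v,s)$ is $\varepsilon$-regular and $v$ is not $s$-crowded.

Let $u$ be counted by $f$ in Lemma C.1. Its displacement exceeds $t$, so $u$ is not a violator. Thus $b_u\ge|\sigma(u)-u|>s$, and $b_u\ge2s$ because both are powers of two. Consequently,
$$|u-v|\le b_u+Ks\le(K+2)(b_u-s).$$
By the triangle inequality, $X(u,b_u)\subseteq X(v,s)$. If $u$ were $b_u$-crowded, $v$ would therefore be $s$-crowded. So $b_u=r_u$, and the last display shows that $u\in X(v,s)$.

We conclude that $f\le|X(v,s)|\le\theta s$, which contradicts Lemma C.1. This proves the displacement bound.

If $\sigma$ inverts $u<v$, then $u+b_u\ge\sigma(u)>\sigma(v)\ge v-b_v$. Hence $I(\sigma)\subseteq U$.

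To bound $|U|$, note that
$$b_v\le r_v+\theta^{-1}\big|\{u:r_u>0,\ |u-v|\le(K+2)r_u\}\big|.$$
Each $u$ is counted for at most $(2K+5)r_u\le3Kr_u$ arms $v$. Thus $\sum_vb_v\le(4K/\theta)\sum_vr_v$. Charging each pair of $U$ to the endpoint with the larger value of $b$ gives $|U|\le4\sum_vb_v$. ∎

**Proof of Proposition 7.3** Put
$$\Phi(\tau)=4\varepsilon d(\tau)-G(\tau)=\sum_{e\in I(\tau)}(4\varepsilon-a_e).$$
Then $\Phi\le D$, and each summand has absolute value at most $2$. Among the arms with $r_v>0$, let $V_1$ contain those for which (R1) fails at scale $r_v$ with $\kappa=3\varepsilon$. Let $V_2$ contain the rest.

*Arms in $V_1$.* Each $v\in V_1$ has a move $\tau_v$ by $t_v>r_v/2$ places with $\Phi(\tau_v)>\varepsilon t_v$. Select each such arm independently with probability $p=\varepsilon/24$. Give a selected arm the key $v\pm(t_v+\frac12)$, according to the direction of its move, and give every other arm its name as key. Let $\tau$ sort the arms by key, breaking ties by name.

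For a pair $\{u,v\}$, compare its inversion indicator under $\tau$ with the sum of its indicators under the selected moves. The two agree unless both $u$ and $v$ are selected and $|u-v|\le t_u+t_v+1$. In that case they differ by at most $1$, since $\tau$ inverts the pair whenever both $\tau_u$ and $\tau_v$ do.

As $t_u+t_v+1\le3\max\{t_u,t_v\}$, at most $6\sum_{V_1}t_v$ pairs in $V_1$ are this close. Hence
$$D\ge\mathbb E\,\Phi(\tau)\ge(p\varepsilon-12p^2)\sum_{V_1}t_v=\frac{\varepsilon^2}{48}\sum_{V_1}t_v.$$
So $\sum_{V_1}r_v\le96D/\varepsilon^2\le KD/\theta$.

*Arms in $V_2$.* Each $v\in V_2$ has a rearrangement $\tau_v$ of its window at scale $r_v$ with $\Phi(\tau_v)>\theta r_v^2$. Go through $V_2$ in order of decreasing radius, and keep an arm if its window is disjoint from those already kept.

The kept rearrangements can be performed together, and their values of $\Phi$ add. Thus $\sum_{u\text{ kept}}r_u^2\le D/\theta$. Every $v\in V_2$ is within distance $2Kr_u$ of a kept arm $u$ with $r_u\ge r_v$. Therefore
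$$\sum_{V_2}r_v\le\sum_{u\text{ kept}}(4Kr_u+1)r_u\le5KD/\theta.\qquad∎$$

## Appendix D: Proofs of the upper bounds

**Proof of Lemma 7.4** Put $\eta=\varepsilon/80$ and $\Lambda=\ln(8m^4/\gamma)$, so that $L=\Lambda/\eta^3$. For a scale $s<m$, let $\mathcal P_s$ be the set of pairs with length in $[s,2s)$. For these pairs, both $|Y_e-1|$ and $\operatorname{Var}Y_e$ are at most $2s/L$.

Fix $P\subseteq\mathcal P_s$ and coefficients $|\xi_e|\le1$. Apply the exponential Markov inequality with parameter $\eta L/(2s)$, using $\exp(x)\le1+x+x^2$ for $|x|\le1$. For every $i\ge1$, this gives
$$\mathbb P\Big(\Big|\sum_{e\in P}\xi_e(Y_e-1)\Big|>\eta|P|+2\eta^2si\Big)\le2\exp(-i\Lambda).\tag{6}$$

We use (6) for two families of sets.

- For each map $x:[m]\to[m]$ that moves exactly $i\ge1$ points, take $P_s(x)=\{(u,v)\in\mathcal P_s:u<v,\ x_u>x_v\}$ and $\xi_e=a_e$. There are at most $m^{2i}$ such maps.
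- For $v,y\in[m]$, take $C_s(v,y)=\{\{u,v\}\in\mathcal P_s:|u-y|<\eta s\}$, $\xi_e=1$ and $i=1$.

The total failure probability is at most $2m\sum_{i\ge1}m^{2i}\exp(-i\Lambda)+2m^3\exp(-\Lambda)\le\gamma$. Assume that no failure occurs.

Fix $\sigma$, and let $N(t)$ be the number of arms that it displaces by at least $t$. At scale $s$, put $x_v=\sigma(v)$ if $|\sigma(v)-v|\ge\eta s$, and $x_v=v$ otherwise.

Every pair in $P_s(x)$ or in $I(\sigma)\cap\mathcal P_s$ has an endpoint $v$ displaced by more than $s/2$. In particular, $|P_s(x)|\le2sN(s/2)$. The estimation error on $P_s(x)$ is thus at most $2\eta sN(s/2)+2\eta^2sN(\eta s)$.

Now consider a pair that belongs to exactly one of the two sets. Its other endpoint $u$ has $x_u=u\ne\sigma(u)$, and $\sigma(v)$ lies weakly between $u$ and $\sigma(u)$. This forces $\eta s>1$ and places the pair in $C_s(v,\sigma(v))$. That set then has at most $3\eta s$ elements, and the sum of $Y_e+1$ over it is at most $7\eta s$.

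The total error at scale $s$ is therefore at most $9\eta sN(s/2)+2\eta^2sN(\eta s)$. For every $\kappa>0$, summing a geometric series for each arm gives
$$\sum_ssN(\kappa s)\le\frac2\kappa\sum_v|\sigma(v)-v|\le\frac{4d(\sigma)}\kappa.$$
The error over all scales is at most $(72\eta+8\eta)d(\sigma)=\varepsilon d(\sigma)$. ∎

**Proof of Theorem 7.5** With probability at least $1-\delta/(2m)$, all $n+1$ sketches satisfy the conclusion of Lemma 7.4. We first work on this event.

*Correctness.* If $(v,s)$ is $2\varepsilon$-regular for $\hat G$, it is $\varepsilon$-regular for $G$. By Theorem 7.2, every Slater ranking is feasible in step 5. The objective in that step involves only pairs in $U$, which have been read. Its minimizers are exactly the Slater rankings.

*The first stage.* Put $R=R_{5\varepsilon}$, fix a Slater ranking $\sigma^*$, and let $d_t=d(\pi_t,\sigma^*)$. Since $\hat G_{\pi_t}(\pi_{t+1})\le\hat G_{\pi_t}(\sigma^*)$,
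$$c(\pi_{t+1})-k\le\varepsilon\big(d(\pi_t,\pi_{t+1})+d_t\big)\le\varepsilon(d_{t+1}+2d_t).\tag{7}$$
If $d_{t+1}>R$, the left side exceeds $5\varepsilon d_{t+1}$, so $d_{t+1}<d_t/2$. Hence $d_t\le\max\{R,2^{-t-1}m^2\}$. As distances are integers, $d_{n-1}\le R$ and $d_n\le R$. By (7), $c(\pi)-k\le3\varepsilon R$.

*The size of $U$.* By Definition 4.2, every ranking $\tau$ satisfies $c(\tau)-k\ge5\varepsilon(d(\tau,\sigma^*)-R)$. Therefore
$$G_\pi(\tau)\ge5\varepsilon d(\pi,\tau)-13\varepsilon R.$$
If $(v,s)$ is not $2\varepsilon$-regular for $\hat G$, it is not $3\varepsilon$-regular for $G$. Proposition 7.3 thus applies with $D=13\varepsilon R$. Together with Theorem 7.2, it gives
$$|U|\le96K^2D/\theta^2=O\big(\varepsilon^{-7}\ln^2(1/\varepsilon)R\big).$$
If $R=0$, then $U$ is empty. Otherwise, splitting $U$ into groups of at most $R$ pairs bounds its weight by $O(\varepsilon^{-7}\ln^2(1/\varepsilon)W_R)$.

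*The remaining cost.* By (1), each sketch has expected weight at most $2L(1+\ln m)M$. The event that some sketch is inaccurate contributes at most $(\delta/(2m))\,mM\le M$ to the expectation. Adding these terms proves the claim. ∎

**Proof of Theorem 4.3** Take one copy of Algorithm 2 for each $\varepsilon_j=2^{-j}/10$, where $0\le j\le\lceil\log_2m\rceil$. Divide $\delta$ equally among the copies, and simulate each on its own duels by Lemma 3.1. Let the copies take turns duel by duel, and return the first answer.

By a union bound, the resulting algorithm is $\delta$-sound. Its expected cost is at most $O(\ln m)$ times that of any single copy.

For $\mu\in[1/m,1/2]$, choose $j$ with $\mu/2<5\varepsilon_j\le\mu$. Then $R_{5\varepsilon_j}\le R_\mu$, and Theorem 7.5 gives the bound. For $\mu<1/m$, every copy reads weight at most $mM\le\mu^{-3}M$. The noise-free statement follows from the same argument with all weights equal to $1$. ∎

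**Proof of Theorem 7.7** We use three known results. On any tournament, randomized quicksort returns a ranking $\pi$ with $\mathbb E\,c(\pi)\le3k$ (Ailon et al. 2008). Its expected running time is $O(m\ln m)$ (Ailon and Mohri 2010). A Slater ranking of an explicitly given tournament with $n$ vertices and optimum $k'$ can be computed in time $2^{O(\sqrt{k'})}+n^{O(1)}$ (Karpinski and Schudy 2010, Theorem 1).

Run quicksort and name the arms by $\pi$. By Markov's inequality, with probability at least $4/5$, this takes time $O(m\ln m)$ and gives $c(\pi)\le30k$. Fix $\varepsilon=1/10$, so that $\theta$, $K$ and $c_0=\theta/(28K^2)$ are constants.

*Choosing the radii.* Let $g_u(s)$ be the number of upsets of $\pi$ that contain $u$ and have length at most $s$. Estimate each $g_u(s)$ from $O(\ln m)$ random pairs. By Hoeffding's inequality, all estimates are within $c_0s/4$ of the truth with probability at least $1-1/(20m)$. Assume that this holds.

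Let $\rho_u$ be the largest scale $s$ whose estimate exceeds $3c_0s/4$, or $0$ if there is none. Then $g_u(s)\le c_0s$ for all scales $s>\rho_u$, and $\sum_u\rho_u\le4c(\pi)/c_0$.

Let $r_v$ be the largest scale $s$ such that $\rho_v\ge s$ or the window of $(v,s)$ contains more than $c_0s$ arms $u$ with $\rho_u\ge s$. Put $r_v=0$ if there is none. Then
$$r_v\le\rho_v+c_0^{-1}\big|\{u:\rho_u>0,\ |u-v|\le K\rho_u\}\big|,$$
so $\sum_vr_v=O(c(\pi))$.

*Regularity.* Let $s>r_v$. A move of $v$ by $t\in(s/2,s]$ places has $G\ge t-2c_0s\ge\varepsilon t$, which is (R1).

In the window, at most $c_0s$ arms have $\rho_u\ge s$, and each lies in at most $2Ks$ pairs of the window. Every other arm lies in at most $4c_0Ks$ upsets of the window, by the bound on $g_u$ at the largest scale not exceeding $4Ks$. The window has at most $3Ks$ arms, so it contains at most $14c_0K^2s^2=\theta s^2/2$ upsets. This implies (R2).

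*Solving the remaining problem.* The vectors $r$ and $b$ can be computed by prefix sums in time $O(m)$ per scale. By the bound on $\sum_vb_v$ in the proof of Theorem 7.2, the set $U$ has $O(c(\pi))$ pairs and can be listed in time $O(m+c(\pi))$. Read these pairs.

Let $a'$ be the tournament that agrees with $a$ on $U$ and with $\pi$ elsewhere. The upsets of $\pi$ in $a'$ are among those in $a$, so the regularity argument also applies to $a'$ with the same radii. For both tournaments, all Slater rankings therefore invert only pairs in $U$. On such rankings the two functions $G$ coincide. Hence $a$ and $a'$ have the same Slater rankings.

In these rankings, an arm that occurs in no pair of $U$ stays in place, and no arm passes it. It thus suffices to rank optimally, with respect to $a'$, each maximal interval of the remaining $O(c(\pi))$ arms. Each interval has optimum at most $c(\pi)$. If $c(\pi)\le30k$, this takes total time $2^{O(\sqrt k)}$.

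Correctness depends only on the accuracy of the estimates. The resource bounds hold with probability at least $4/5-1/(20m)\ge3/4$. ∎
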